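# The optimal order of sharpness for monotone variational inequalities with active smooth constraints on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how much sharpness the geometry of a Hadamard manifold forces on monotone variational inequality problems (VIP). We consider convex feasible sets with nonempty interior which are locally finite intersections of convex sets with $C^{1,1}$ boundary, and solutions at which the vector field does not vanish. We introduce a curvature invariant $\tau$, the type of the manifold. If $\tau$ is finite, every such solution is unique and sharp of order $2\tau+4$, and the proximal point iterates converge at the rate $k^{-1/(2\tau+2)}$. Both exponents are optimal in the worst case. If $\tau=\infty$, as in Euclidean and hyperbolic spaces, no finite order holds for all such problems. For a generic Hadamard metric, the order is at most $16$ in dimension three, $12$ in dimensions four and five, and $10$ in all higher dimensions. These values are attained on open sets of metrics. For finite type and continuous fields, we also characterize finite termination. An explicit manifold of finite type is given.

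**KEYWORDS**

Variational inequalities; Weak sharpness; Error bounds; Proximal point algorithm; Jacobi operator; Generic Hadamard manifolds

## 1. Introduction

Sharp minima [1] and weak sharp minima [2] explain why many optimization algorithms stop after finitely many steps. For variational inequalities, the corresponding theory was developed by Marcotte and Zhu [3]; see also [4]. Growth conditions of higher order give error bounds and convergence rates for the proximal point algorithm [5,6]. In Euclidean spaces, such conditions have to be assumed or derived from additional structure. For instance, uniform convexity of the feasible set yields a growth condition at solutions where the gradient does not vanish [7]. Monotonicity, convexity and smoothness alone do not even give uniqueness.

On Hadamard manifolds, variational inequalities go back to Németh [8], and the proximal point algorithm for them was studied in [9,10]. Weak sharp minima and finite termination on manifolds are treated in [11–13], and strongly convex feasible sets in [14]. Nguyen [15] defined weak sharpness for VIP on Hadamard manifolds and proved that it implies finite termination of the proximal point algorithm. In these convergence results, sharpness or strong convexity is a hypothesis, as in the linear theory. This leaves a basic question: how sharp must the solutions be because of the manifold itself?

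The closest earlier work is geometric. Lytchak and Petrunin [16] found a necessary condition, in terms of Jacobi operators, for a geodesic to lie in a convex hypersurface. They deduced that in a generic Riemannian manifold of dimension at least three, convex sets with smooth boundary are strictly convex. This accounts for the uniqueness of solutions on generic manifolds, but it gives no error bound or rate. We take from their work the use of Jacobi fields along a geodesic in the boundary. Our genericity argument follows the approach of [16] and of Murphy and Wilhelm [17]. Jacobi operators with parallel eigenvectors were studied by Berndt and Vanhecke [18]. A related pointwise obstruction for convex functions on hyperbolic space appears in [19, Proposition 55].

In this paper we answer the question for monotone fields $V$, piecewise smooth convex sets (Definition 2.3), and solutions $z$ with $V(z)\ne0$. The last condition is what we mean by active constraints. We first define the type $\tau$ of a Hadamard manifold. When $\tau$ is finite, we prove that every such solution is sharp of order $2\tau+4$, with no regularity assumption on $V$. We then show, on every Hadamard manifold of dimension at least two, that no smaller order holds for all these problems. For finite type, continuous $V$ and a nonempty solution set different from the feasible set, we prove that weak sharpness is necessary and sufficient for finite termination from every starting point. Finally, we find the best order valid for generic Hadamard metrics in each dimension $m\ge3$. It is $10$ for all $m\geq 6$. A homogeneous example illustrates the results.

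## 2. Preliminaries

Throughout, $M$ is a $C^\infty$ Hadamard manifold of dimension $m\ge2$, with distance $d$. The standard facts used below can be found in [20,21].

Let $X\subset M$ be closed and convex. Its normal cone at $x\in X$ is

$$N_X(x)=\{\nu\in T_xM:\langle \nu,\exp_x^{-1}y\rangle\le0\ \text{ for all } y\in X\},$$

and its tangent cone is the polar cone $T_X(x)=[N_X(x)]^\circ$. A vector field $V$ is monotone on $X$ if

$$\langle V(x),\exp_x^{-1}y\rangle\le-\langle V(y),\exp_y^{-1}x\rangle\quad\text{for all }x,y\in X.$$

We consider the problem of finding $z\in X$ such that

$$\langle V(z),\exp_z^{-1}x\rangle\ge0\quad\text{for all }x\in X. \tag{1}$$

Its solution set is denoted by $X^*$. The residual at $x\in X$ is

$$\operatorname{res}(x)=\min\{\|V(x)+\nu\|:\nu\in N_X(x)\}.$$

The proximal point algorithm (PPA) with stepsize $\lambda>0$ starts at $x_0\in X$ and chooses $x_{k+1}\in X$ such that

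$$\exp_{x_{k+1}}^{-1}x_k-\lambda V(x_{k+1})\in N_X(x_{k+1}). \tag{2}$$

If $V$ is continuous and monotone, then (2) is well defined and $X^*$ is closed and convex [9,10]. Following [15], $X^*$ is weakly sharp with modulus $\alpha>0$ if

$$\alpha\mathbb B_z\subset V(z)+[T_X(z)\cap N_{X^*}(z)]^\circ\quad\text{for all }z\in X^*,$$

where $\mathbb B_z$ is the closed unit ball of $T_zM$.

**Proposition 2.1** ([15, Proposition 3.2 and Theorem 3.6]). *Let $V$ be continuous and monotone, and let $X^*\neq\emptyset$ be weakly sharp with modulus $\alpha$. If $x\in X$ and $z$ is its projection onto $X^*$, then $\langle V(z),\exp_z^{-1}x\rangle\ge\alpha d(x,z)$. Moreover, every sequence generated by (2) reaches $X^*$ in finitely many steps.*

**Lemma 2.2.** *Let $V$ be monotone on $X$ and let $\{x_k\}$ satisfy (2). For every $y\in X$ with $y\ne x_{k+1}$,*

$$d(x_k,y)\ge d(x_{k+1},y)+\lambda\,\frac{\langle V(y),\exp_y^{-1}x_{k+1}\rangle}{d(x_{k+1},y)}. \tag{3}$$

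*In particular, $d(x_k,z)$ is nonincreasing for each $z\in X^*$.*

**Proof.** Let $e$ be the unit vector at $x_{k+1}$ pointing to $y$. The convexity of $d(\cdot,y)$ and (2) give

$$d(x_k,y)-d(x_{k+1},y)\ge-\langle\exp_{x_{k+1}}^{-1}x_k,e\rangle\ge-\lambda\langle V(x_{k+1}),e\rangle.$$

Now apply monotonicity. □

**Definition 2.3.** A closed convex set $K$ is *smooth at $z$ with normal $n$* if there are a neighbourhood $U$ of $z$ and a $C^{1,1}$ function $u$ on $U$ such that

$$K\cap U=\{u\ge0\},\qquad u(z)=0,\qquad \operatorname{grad}u(z)=n,\qquad\|n\|=1.$$

A closed convex set $X$ is *piecewise smooth* if it has nonempty interior and, near each $z\in\partial X$, it coincides with a finite intersection of closed convex sets which are smooth at $z$. We fix such a representation and call the normals of these sets the *normals of $X$ at $z$*.

Differentiating $u$ along geodesics from $z$, we obtain

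$$\langle n,\exp_z^{-1}x\rangle\ge0\quad\text{for all }x\in K. \tag{4}$$

**Lemma 2.4.** *Let $X$ be piecewise smooth, $z\in X^*$ and $V(z)\ne0$. Then $z\in\partial X$ and $V(z)=\sum_i\mu_in_i$, where the $n_i$ are the normals of $X$ at $z$, $\mu_i\ge0$ and $\sum_i\mu_i\ge\|V(z)\|$.*

**Proof.** The field vanishes at interior solutions, so $z\in\partial X$. If $\langle n_i,w\rangle>0$ for all $i$, then $\exp_z(tw)\in X$ for small $t>0$, and hence $\langle V(z),w\rangle\ge0$. By (4), the direction from $z$ to an interior point of $X$ is such a vector. Passing to limits, $\langle V(z),w\rangle\ge0$ whenever all $\langle n_i,w\rangle\ge0$. Farkas' lemma and the triangle inequality finish the proof. □

For a unit vector $v\in T_zM$, let $\gamma_v(s)=\exp_z(sv)$. We identify the tangent spaces along $\gamma_v$ with $T_zM$ by parallel transport. The Jacobi operator

$$R_v(s)=R(\cdot,\gamma_v'(s))\gamma_v'(s)$$

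is then a symmetric, negative semidefinite operator on $T_zM$ with $R_v(s)v=0$. Jacobi fields satisfy $J''+R_vJ=0$. On a segment, their two end values can be prescribed arbitrarily, and their norm is largest at an end point.

We shall also use the Fermi coordinates $(s,t)\mapsto\exp_{\gamma_v(s)}t$, where $t\in v^\perp$. In these coordinates, the coefficient of $ds^2$ is $1-\langle R_v(s)t,t\rangle+O(\|t\|^3)$. The other metric coefficients differ from the Euclidean ones by $O(\|t\|^2)$. Consequently, geodesics near $z$ satisfy

$$\ddot t=-R_v(s)t\,\dot s^2+O\big(\|t\|^2\dot s^2+\|\dot t\|^2\big),\qquad \ddot s=O\big(\|t\|(\dot s^2+\|\dot t\|^2)\big). \tag{5}$$

## 3. Higher order sharpness and convergence results

In this section we define the type of a manifold and show that it determines the order of sharpness.

**Definition 3.1.** Let $p\ge1$. A solution $z$ of (1) is *sharp of order $p$* with modulus $\alpha>0$ if

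$$\langle V(z),\exp_z^{-1}x\rangle\ge\alpha\min\{d(x,z),d^p(x,z)\}\quad\text{for all }x\in X. \tag{6}$$

**Definition 3.2.** For unit vectors $v,n\in T_zM$, set

$$r_{v,n}(s)=R_v(s)n-\langle R_v(s)n,n\rangle n.$$

If $v\perp n$, the *type* $\tau(v,n)\in\{0,1,\dots,\infty\}$ is the order of vanishing of $r_{v,n}$ at $s=0$. The *type of $M$*, denoted by $\tau(M)$, is the supremum of $\tau(v,n)$ over all orthonormal pairs at all points.

**Remark 1.** The type is the order to which the parallel field $n$ remains an eigenvector of the Jacobi operator. It is infinite on surfaces, where $r_{v,n}=0$ for every orthonormal pair. Symmetric spaces also have infinite type, since $R_v(s)$ is constant and $n$ can be chosen as an eigenvector. Section 4 shows that finite type is nevertheless generic when $m\ge3$.

The following theorem is the main estimate.

**Theorem 3.3.** *Let $K$ be a closed convex set which is smooth at $z$ with normal $n$. Let $S$ be a closed set of unit vectors in $T_zM$, and let $j\ge0$ be an integer such that $\tau(v,n)\le j$ for all $v\in S\cap n^\perp$. Then there is $c>0$ such that*

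$$\langle n,v\rangle\ge c\min\{1,\ell^{2j+3}\}$$

*whenever $v\in S$, $\ell>0$ and $\exp_z(\ell v)\in K$.*

**Proof.** By convexity we may shorten the segment, so it suffices to consider $\ell$ below a fixed small threshold. All constants below are independent of $v$ and $\ell$.

Put $a=\langle n,v\rangle$. By (4), $a\ge0$. We may assume that $a\le\ell$, since otherwise there is nothing to prove. By compactness and the assumption on the type, there is $c_0>0$ such that, for small $\ell$,

$$\max_{0\le i\le j}\|r_{v,n}^{(i)}(0)\|\ge c_0. \tag{7}$$

Let $u$ be as in Definition 2.3. For $t\in[0,1]$ set

$$\gamma(t)=\exp_z(t\ell v),\qquad Y(t)=\operatorname{grad}u(\gamma(t)),\qquad\delta=\sqrt{a\ell}+\ell^{j+3}.$$

Then $0<\delta\le2\ell$ and $Y(t)=n+O(\ell)$. We will prove that $\delta\ge c\ell^{j+2}$.

*Step 1. The segment is close to the boundary.* Let $L$ be a Lipschitz constant of $u\circ\exp_z$ near $0$, and put $h=u(\gamma(t))\in[0,L\ell]$. Then $u\ge0$ at $\exp_z(t\ell v-(h/L)n)$, so this point belongs to $K$. By (4), $t\ell a\ge h/L$. Thus

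$$0\le u(\gamma(t))\le L\delta^2. \tag{8}$$

*Step 2. Jacobi fields tangent at both ends are almost tangent everywhere.* Let $J$ be a Jacobi field along $\gamma$ with $\|J(i)\|\le2$ and $\langle Y(i),J(i)\rangle=0$ for $i=0,1$. We claim that

$$\langle Y(t),J(t)\rangle=O(\delta)\quad\text{on }[0,1]. \tag{9}$$

For small $\xi=(\xi_0,\xi_1)$, let $\gamma_\xi:[0,1]\to M$ be the geodesic from $\exp_{\gamma(0)}\xi_0$ to $\exp_{\gamma(1)}\xi_1$. Let $J_\xi$ be the Jacobi field along $\gamma$ with end values $\xi_0,\xi_1$. The map $(x,y,t)\mapsto\exp_x(t\exp_x^{-1}y)$ is smooth, also on the diagonal, and $u$ is $C^{1,1}$. Hence

$$\big|u(\gamma_\xi(t))-u(\gamma(t))-\langle Y(t),J_\xi(t)\rangle\big|\le C_1\max_i\|\xi_i\|^2. \tag{10}$$

Choose $\xi_i=\pm\delta J(i)+18C_1\delta^2n$, with the same sign at both ends. For small $\ell$, we have $\|\xi_i\|\le3\delta$ and $\langle Y(i),n\rangle\ge1/2$. By (10), both ends of $\gamma_\xi$ lie in $K$. By convexity, $u(\gamma_\xi(t))\ge0$ for all $t$. Now (8) and (10) give

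$$0\le\pm\delta\langle Y(t),J(t)\rangle+O(\delta^2),$$

which proves (9).

*Step 3. Elimination of the unknown normal field.* Write $Y=\langle Y,n\rangle(n+y)$ with $y(t)\perp n$, so that $y(0)=0$. Put

$$r(t)=r_{v,n}(\ell t),\qquad\kappa(t)=\langle R_v(\ell t)n,n\rangle,\qquad\eta=\|y\|_\infty,\qquad\rho=\|r\|_\infty,$$

where the norms are taken on $[0,1]$. For small $\ell$, $\eta\le1$. Let $G$ be the Green operator defined by $(G\phi)''=-\phi$ and $G\phi(0)=G\phi(1)=0$. It satisfies $\|G\phi\|_\infty\le\|\phi\|_\infty/8$.

Take $w_0,w_1\in n^\perp$ of norm at most one, and set $w(t)=(1-t)w_0+tw_1$. Step 2 applies to the Jacobi field with

$$J(0)=w_0,\qquad J(1)=w_1-\langle y(1),w_1\rangle n.$$

Write $J=fn+W$ with $W\perp n$. The equation $J''=-\ell^2R_v(\ell t)J$ and the symmetry of $R_v$ give

$$W=w+O(\ell^2),\qquad f=-t\langle y(1),w_1\rangle+\ell^2G[\kappa f+\langle r,W\rangle].$$

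It follows first that $\|f\|_\infty=O(\eta+\ell^2\rho)$, and then that

$$f=-t\langle y(1),w_1\rangle+\ell^2G[\langle r,w\rangle]+O(\ell^2\eta+\ell^4\rho).$$

By (9), $f+\langle y,W\rangle=O(\delta)$. With $E=\delta+\ell^2\eta+\ell^4\rho$, we obtain

$$\langle y,w\rangle-t\langle y(1),w_1\rangle+\ell^2G[\langle r,w\rangle]=O(E).$$

Since $w_0$ and $w_1$ are arbitrary, this yields two vector estimates:

$$(1-t)y+\ell^2G[(1-t)r]=O(E), \tag{11}$$

$$t\,(y-y(1))+\ell^2G[tr]=O(E). \tag{12}$$

Define $Dr=tG[r]-G[tr]$. Multiply (11) by $t$ and subtract $(1-t)$ times (12). The term $y(t)$ cancels, and we get

$$t(1-t)y(1)+\ell^2Dr=O(E). \tag{13}$$

At $t=1/2$, this gives $y(1)=O(\ell^2\rho+E)$. Adding (11) and (12) then gives $\eta=O(\ell^2\rho+E)$. For small $\ell$ we can absorb the term $\ell^2\eta$, so $\eta=O(\ell^2\rho+\delta)$. Therefore

$$E=O(\delta+\ell^4\rho). \tag{14}$$

*Step 4. Use of finite type.* For a continuous function $\phi:[0,1]\to n^\perp$, let $\|\phi\|_*$ be the uniform distance from $D\phi$ to the polynomials of degree at most two. Direct differentiation gives

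$$(D\phi)''=2(G\phi)',\qquad(D\phi)'''=-2\phi.$$

Thus $\|\cdot\|_*$ is a norm, and $\|\phi\|_*\le\|\phi\|_\infty$. On the finite-dimensional space of polynomials of degree at most $j$, it is equivalent to the uniform norm.

Let $P$ be the Taylor polynomial of $r$ of degree $j$ at $0$. Then $\|r-P\|_\infty=O(\ell^{j+1})$, while (7) gives $\|P\|_\infty\ge c\ell^j$. For small $\ell$, it follows that

$$\rho\ge c\ell^j\qquad\text{and}\qquad\|r\|_*\ge c\rho.$$

On the other hand, (13) and (14) give $\ell^2\|r\|_*\le C(\delta+\ell^4\rho)$. Absorbing the last term, we conclude that $\delta\ge c\ell^{j+2}$. By the definition of $\delta$, this implies $a\ge c\ell^{2j+3}$ for small $\ell$. □

We now apply this estimate to variational inequalities.

**Theorem 3.4.** *Let $X$ be piecewise smooth, let $V$ be monotone on $X$, and let $z\in X^*$ satisfy $V(z)\ne0$. Assume that $\tau(v,n)\le j<\infty$ for every normal $n$ of $X$ at $z$ and every unit vector $v\perp n$. This holds, in particular, if $\tau(M)\le j$. Then:*

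*(i) $X^*=\{z\}$, and $z$ is sharp of order $2j+4$ with modulus $\alpha=c\|V(z)\|$, where $c>0$ depends only on $M$, $X$, $z$ and $j$;*

*(ii) $\operatorname{res}(x)\ge\alpha\min\{1,d^{2j+3}(x,z)\}$ for all $x\in X$;*

*(iii) every sequence satisfying (2) obeys*

$$d(x_k,z)\le Ck^{-1/(2j+2)}\quad\text{for all }k\ge1,$$

*where $C$ depends only on $\alpha$, $\lambda$, $j$ and an upper bound for $d(x_0,z)$.*

**Proof.** Put $p=2j+4$. Apply Theorem 3.3 to each of the sets representing $X$ near $z$, with $S$ the whole unit sphere. Adding the estimates with the weights of Lemma 2.4 gives (6) near $z$, with modulus $c\|V(z)\|$. The left side of (6) is linear along geodesics from $z$. Hence (6) holds on all of $X$ after decreasing $c$.

For $x\in X$ and $\nu\in N_X(x)$, monotonicity gives

$$\langle V(z),\exp_z^{-1}x\rangle\le-\langle V(x)+\nu,\exp_x^{-1}z\rangle\le\|V(x)+\nu\|\,d(x,z). \tag{15}$$

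This proves (ii). Since solutions have zero residual, it also proves uniqueness.

Put $d_k=d(x_k,z)$ and $\beta=\lambda\alpha/\max\{1,d_0\}^{p-1}$. By (3) and (6),

$$d_k\ge d_{k+1}(1+\beta d_{k+1}^{p-2}).$$

The numbers $b_k=\beta d_k^{p-2}$ therefore satisfy $b_k\ge b_{k+1}(1+b_{k+1})$. As long as $b_{k+1}>0$, we have

$$\frac1{b_{k+1}}-\frac1{b_k}\ge\frac1{1+b_{k+1}}\ge\frac1{1+b_0}.$$

Thus $b_k\le(1+b_0)/k$, which is (iii). □

**Remark 2.** The condition $V(z)\ne0$ is needed on every manifold. Indeed, let $X$ be a ball centred at $z$ and let $V=\operatorname{grad}\phi(d(\cdot,z))$, where $\phi$ is smooth, convex, strictly increasing and flat at $0$. Then no estimate of the form (ii) holds. Some assumption on $X$ is also needed: if $X$ is a geodesic segment and $V$ is normal to it, every point of $X$ is a solution.

The next result shows that all exponents in Theorem 3.4 are optimal, even for $C^\infty$ fields.

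**Theorem 3.5.** *Let $v,n\in T_zM$ be orthonormal, and let $j\geq 0$ be an integer with $\tau(v,n)\ge j$. There are a compact piecewise smooth set $X$, smooth at $z$ with normal $n$, and a $C^\infty$ field $V$, monotone on $X$, such that $X^*=\{z\}$, $V(z)=n$, and the following hold:*

*(i) for all small $s>0$, there is $y_s\in X$ with $s/2\le d(y_s,z)\le2s$ and $\operatorname{res}(y_s)\le Cs^{2j+3}$;*

*(ii) for each $\lambda>0$ there is $c>0$ such that, for every $k\ge1$, some starting point $x_0\in X$ gives $d(x_k,z)\ge ck^{-1/(2j+2)}$ in (2).*

**Proof.** Put $p=2j+4$, $R=R_v$ and $\kappa(s)=\langle R(s)n,n\rangle\le0$. We use Fermi coordinates $(s,t)$ along $\gamma_v$. Along an arbitrary geodesic near $z$, and for a function $\phi$, define

$$Q=(s^{p-2}+\|t\|^2)\dot s^2+\|\dot t\|^2,\qquad\mathcal L\phi=\ddot\phi+\kappa(s)\phi\,\dot s^2.$$

We write $o(Q)$ for a term bounded by an arbitrarily small multiple of $Q$ in a sufficiently small ball about $z$. By (5),

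$$\ddot t=-Rt\,\dot s^2+O(Q),\qquad\|t\|\,\ddot s=O(Q),\qquad s^{p-1}\ddot s=o(Q). \tag{16}$$

*The feasible set.* Let $b=1+|\kappa(0)|$ and $F=s^p+(1+bs^2)\|t\|^2$. By (16),

$$\mathcal LF=\Big[p(p-1)s^{p-2}+(2b+\kappa(0))\|t\|^2-2\langle Rt,t\rangle\Big]\dot s^2+2\|\dot t\|^2+o(Q).$$

Since $R$ is negative semidefinite, in a small closed ball $B$ about $z$ we have

$$Q\le\mathcal LF\le CQ\qquad\text{and}\qquad\ddot F\ge Q. \tag{17}$$

Let $Z(s)\in v^\perp$ solve $Z''=(R-\kappa I)Z$ with $Z(0)=n$ and $Z'(0)=0$. Since $(R-\kappa I)n=r_{v,n}=O(|s|^j)$, we have $Z'=O(|s|^{j+1})$. For $\psi=\langle Z(s),t\rangle$, it follows from (16) that

$$\mathcal L\psi=\langle Z''-RZ+\kappa Z,t\rangle\dot s^2+2\langle Z',\dot t\rangle\dot s+O(Q)=O(Q).$$

Here we used $p-2=2(j+1)$. For a sufficiently large constant $\Lambda$, the function $u=\psi-\Lambda F$ therefore satisfies

$$-CQ\le\mathcal Lu\le0\quad\text{in }B. \tag{18}$$

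Also $u(z)=0$ and $\operatorname{grad}u(z)=n$. Shrink $B$ so that $\operatorname{grad}u\ne0$ on $B$.

The set $K=\{x\in B:u(x)\ge0\}$ is convex. Otherwise, a geodesic with ends in $K$ would contain an interval on whose interior $u<0$ and at whose ends $u=0$. On this interval, (18) gives $\ddot u\le-\kappa u\dot s^2\le0$, which is impossible. Let $X$ be the intersection of $K$ with a smaller closed ball about $z$. Then $X$ is compact, piecewise smooth, and smooth at $z$ with normal $n$.

*The vector field.* Let $a(s)$ solve $a''=-\kappa a$ with $a(0)=1$ and $a'(0)=0$. Then $a\ge1$. On $B$, set

$$V=a\operatorname{grad}u-u\operatorname{grad}a+\Lambda'\operatorname{grad}F,$$

and extend $V$ smoothly to $M$. Along a geodesic $\sigma$ in $B$, the derivative of $\langle V,\dot\sigma\rangle$ equals

$$a\ddot u-u\ddot a+\Lambda'\ddot F=a\mathcal Lu-a'u\ddot s+\Lambda'\ddot F.$$

Since $u=O(\|t\|+s^p)$, the first two terms on the right are $O(Q)$. By (17), the whole expression is at least $Q$ for large $\Lambda'$. The quantity $Q$ cannot vanish identically on a nonconstant geodesic, so $V$ is strictly monotone on $B$. We have $V(z)=n$, and hence $z\in X^*$ by (4). Strict monotonicity gives $X^*=\{z\}$.

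*The lower bounds.* The function $\theta\mapsto u(s,\theta n)$ equals $-\Lambda s^p$ at $0$, and its derivative is at least $1/2$ for small $s$ and $\theta$. It therefore has a zero $\theta(s)\in[0,2\Lambda s^p]$. Let $y_s=(s,\theta(s)n)$. Then $d(y_s,z)=s+O(s^p)$ and $-\operatorname{grad}u(y_s)\in N_X(y_s)$. Thus

$$\operatorname{res}(y_s)\le\Lambda'\|\operatorname{grad}F(y_s)\|\le Cs^{p-1}.$$

This proves (i).

For $x\in X$, we have $\langle V(y_s),\exp_{y_s}^{-1}x\rangle\ge-\operatorname{res}(y_s)\,d(x,y_s)$. If $x_0=y_s$, then (3) with $y=y_s$ gives $d(x_k,y_s)\le Ck\lambda s^{p-1}$. Choose $s=c_1k^{-1/(p-2)}$, with $c_1$ so small that (i) applies and this bound is at most $s/4$. Then $d(x_k,z)\ge s/4$, which proves (ii). □

**Corollary 3.6.** *For $1\le p<\infty$, the following assertions are equivalent:*

*(i) for every piecewise smooth $X\subset M$ and every $V$ monotone on $X$, each solution $z$ with $V(z)\ne0$ is sharp of order $p$;*

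*(ii) $p\ge2\tau(M)+4$.*

**Proof.** Theorem 3.4 shows that (ii) implies (i). If (ii) fails, there are an integer $j$ with $2j+4>p$ and a pair of type at least $j$. By (15), sharpness of order $p$ implies $\operatorname{res}(x)\ge\alpha d^{p-1}(x,z)$ for $x\neq z$ near $z$. The problem in Theorem 3.5 violates this estimate. □

We next characterize finite termination.

**Theorem 3.7.** *Let $\tau(M)<\infty$, let $X$ be piecewise smooth, and let $V$ be continuous and monotone on $X$, with $\emptyset\ne X^*\ne X$. For each $\lambda>0$, the following assertions are equivalent:*

*(i) $X^*$ is weakly sharp;*

*(ii) the PPA (2) reaches $X^*$ in finitely many steps from every $x_0\in X$;*

*(iii) $X^*$ is a singleton $\{z\}$ and $-V(z)\in\operatorname{int}N_X(z)$.*

**Proof.** By Proposition 2.1, (i) implies (ii). If (iii) holds, then $N_{X^*}(z)=T_zM$ and $[T_X(z)]^\circ=N_X(z)$, so (i) follows.

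Assume (ii). Some $x\in X\setminus X^*$ is sent in one step to a solution $z$, that is,

$$\exp_z^{-1}x-\lambda V(z)\in N_X(z). \tag{19}$$

Taking the inner product with $\exp_z^{-1}x$ shows that $V(z)\ne0$. By Theorem 3.4, $X^*=\{z\}$.

Suppose that $-V(z)$ lies on the boundary of $N_X(z)$. A supporting hyperplane then provides a nonzero vector $w_0$ in the cone

$$\mathcal C=\{w\in T_X(z):\langle V(z),w\rangle=0\}.$$

By (19), every point $x$ sent to $z$ in one step satisfies $\exp_z^{-1}x\in\mathcal C^\circ$.

Since $w_0\notin N_X(z)$, there are points $x_0\in X$ arbitrarily close to $z$ with $\langle w_0,\exp_z^{-1}x_0\rangle>0$. For such a starting point, $x_1\ne z$. Let $x_k$, $k\ge1$, be the last iterate different from $z$, and let $e$ be the unit vector at $z$ pointing to $x_k$. Then $e\in T_X(z)\cap\mathcal C^\circ$, and Lemma 2.2 gives

$$0\le\lambda\langle V(z),e\rangle\le d(x_{k-1},z)\le d(x_0,z).$$

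Letting $x_0\to z$ and passing to a subsequence, we obtain a unit vector in $\mathcal C\cap\mathcal C^\circ$. This contradiction proves (iii). □

Definition 2.3 asks that the sets be convex, but not that they be defined by convex functions. Under this stronger requirement, Theorem 3.3 also gives information on some manifolds of infinite type, including hyperbolic spaces.

**Corollary 3.8.** *Let $X=\{f_1\le0,\dots,f_N\le0\}$, where the $f_i:M\to\mathbb R$ are convex, locally $C^{1,1}$, and all negative at some common point. Let $V$ be monotone on $X$, and let $z\in X^*$ satisfy $V(z)\ne0$. If all sectional curvatures at $z$ are negative, then the conclusions of Theorem 3.4 hold with $j=0$.*

**Proof.** If $f_i$ vanishes at a point, its gradient there is nonzero, because $f_i$ takes a negative value. Thus $X$ is piecewise smooth. Suppose that $f_i(z)=0$, and let $n_i$ be the corresponding normal.

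The epigraph of $f_i$ is a convex subset of the Hadamard manifold $M\times\mathbb R$. It is smooth at $(z,0)$ with normal $\hat n=(n_i\cos\theta,\sin\theta)$ for some $\theta\in(0,\pi/2)$. For a unit vector $v\perp n_i$,

$$R_{(v,0)}(0)\hat n=(\cos\theta\,R_v(0)n_i,\,0).$$

This vector is nonzero and is not a multiple of $\hat n$, so the pair $((v,0),\hat n)$ has type $0$. The epigraph contains $X\times\{0\}$. Theorem 3.3, with $S$ the set of horizontal unit vectors, gives

$$\langle n_i,\exp_z^{-1}x\rangle\ge c\min\{d(x,z),d^4(x,z)\}\quad\text{for all }x\in X.$$

The rest of the proof of Theorem 3.4 applies without change. □

## 4. Genericity results

Every $m$-dimensional Hadamard manifold is diffeomorphic to $\mathbb R^m$. Let $\mathcal H$ be the set of Hadamard metrics on $\mathbb R^m$, and let $\mathcal H^-$ consist of those with negative sectional curvature. The set $\mathcal H^-$ is open in the space of all metrics with the Whitney $C^\infty$ topology. We write $\tau(g)$ for the type of $(\mathbb R^m,g)$. For $m\ge3$, put

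$$j_m=\left\lfloor\frac{3m-3}{m-2}\right\rfloor.$$

We use the following consequence of Thom's jet transversality theorem [22]. If a closed subset of a jet space over $\mathbb R^m$ is a finite union of submanifolds of codimension greater than $m$, then the maps whose jets avoid it form an open dense set in the Whitney topology.

**Theorem 4.1.** *Let $m\ge3$.*

*(i) The metrics with $\tau(g)\le j_m$ form an open dense subset of $\mathcal H^-$ in the Whitney topology. They also form a dense $G_\delta$ subset of $\mathcal H$ in the topology of $C^\infty$ convergence on compact sets.*

*(ii) The equality $\tau(g)=j_m$ holds on a nonempty Whitney open subset of $\mathcal H^-$.*

**Proof.** Write $j=j_m$.

(i) The vector $r_{v,n}^{(i)}(0)$ is the component of $(\nabla^i_{v,\dots,v}R)(n,v)v$ in $\{v,n\}^\perp$. It is defined for any Riemannian metric and depends rationally on $v$, $n$ and the $(i+2)$-jet of the metric.

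Let $\mathcal J$ be the space of $(j+2)$-jets of metrics at a point. Let $\mathcal P$ be the manifold of such jets together with an orthonormal pair $(v,n)$. Then $\dim\mathcal P=\dim\mathcal J+2m-3$. The tuple

$$\big(r_{v,n}(0),\dots,r_{v,n}^{(j)}(0)\big)$$

is a section of a vector bundle of rank $(j+1)(m-2)$ over $\mathcal P$.

This section is transverse to zero. Indeed, take any polynomial $b(s)$ with values in $\{v,n\}^\perp$, and add $-2\langle b(s),t\rangle\langle n,t\rangle ds^2$ to a representative metric in Fermi coordinates. The perturbation vanishes to second order along $\gamma_v$. Hence this geodesic and its parallel transport are unchanged, while $r_{v,n}$ becomes $r_{v,n}+b$.

The zero set of the section is therefore semialgebraic of dimension

$$\dim\mathcal J+2m-3-(j+1)(m-2)<\dim\mathcal J-m.$$

Its projection $\Sigma\subset\mathcal J$ is closed, since $\mathcal P\to\mathcal J$ is proper. It is also semialgebraic of codimension greater than $m$, and so is a finite union of submanifolds of such codimension [23]. The inequality $\tau(g)\le j$ means exactly that the jets of $g$ avoid $\Sigma$ at every point. Thom's theorem proves the first assertion.

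Avoiding $\Sigma$ over a fixed compact set is an open condition for $C^\infty$ convergence on compact sets. This gives the $G_\delta$ property. For density, it remains to approximate any $g\in\mathcal H$ by metrics in $\mathcal H^-$. Fix a point $o$ and put $\phi=\varepsilon d^2(o,\cdot)$. The metric $e^{2\phi}g$ is complete. On a plane $\Pi$ of $g$-curvature $K_\Pi$, its curvature is

$$e^{-2\phi}\Big(K_\Pi-\operatorname{tr}_\Pi\operatorname{Hess}\phi-\|(\operatorname{grad}\phi)^{\perp}\|^2\Big)<0,$$

where $\perp$ denotes the component normal to $\Pi$. Let $\varepsilon\downarrow0$.

(ii) The orthonormal pairs form a manifold of dimension $3m-3$. On it, consider the section

$$\Psi_g=\big(r_{v,n}(0),\dots,r_{v,n}^{(j-1)}(0)\big).$$

It suffices to find $g\in\mathcal H^-$ for which $\Psi_g$ has a transverse zero. Such a zero persists for nearby metrics, so $\tau\ge j$ on an open set, which we then intersect with the open dense set in (i). Here we identify orthonormal frames for different metrics by the Gram–Schmidt process.

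Let $g_\mu$ be the metric of constant curvature $-\mu^2$ in normal coordinates, so that $g_0$ is Euclidean. Let $h$ be a compactly supported symmetric tensor. Since $\Psi_{g_\mu}=0$, the section $\varepsilon^{-1}\Psi_{g_\mu+\varepsilon h}$ extends smoothly to $\varepsilon=0$. Denote its value at $\mu=\varepsilon=0$ by $\Psi'$. If $\Psi'$ has a transverse zero, so does $\Psi_{g_\mu+\varepsilon h}$ for all small $\mu$ and $\varepsilon\ne0$. Choosing first $\mu>0$ and then $\varepsilon$ sufficiently small makes this metric negatively curved. Thus we only need to construct $h$.

Use coordinates $(s,q,w)\in\mathbb R\times\mathbb R\times\mathbb R^{m-2}$. Take $h=-2H\,ds^2$, where $H$ has compact support and, near the origin,

$$H=-\tfrac12q^2+\tfrac12sq\|w\|^2+\tfrac12q^2\langle a(s),w\rangle+q\langle b(s),w\rangle.$$

The vector polynomials $a$ and $b$ will be chosen below. The linearization $R'$ of the curvature at $g_0$ satisfies

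$$\langle R'(n,v)v,e\rangle=\operatorname{Hess}H\,(v^sn-n^sv,\ v^se-e^sv), \tag{20}$$

where the superscript denotes the $s$-component. The section $\Psi'$ consists of the derivatives of orders $0,\dots,j-1$ of (20) along the straight line with direction $v$, for $e\in\{v,n\}^\perp$.

We vary the pair $(\partial_s,\partial_q)$ at the origin. Let the base point be $(s_0,q_0,w_0)$. To first order, write

$$v=(1,q_1,w_1),\qquad n=(-q_1,1,\nu),\qquad e=(-\langle w_1,f\rangle,-\langle\nu,f\rangle,f),$$

where $f\in\mathbb R^{m-2}$. To first order, the two arguments in (20) are $(0,1,\nu)$ and $(0,-\langle\nu,f\rangle,f)$. At time $s$ along the line, (20) is therefore, to first order in the parameters, the inner product of $f$ with

$$b(s)+\Big[\nu+sw_0+s^2w_1+(q_0+sq_1)a(s)+s_0b'(s)\Big]. \tag{21}$$

We obtain a transverse zero if $b=O(s^j)$ and the bracket in (21) represents every vector polynomial modulo $s^j$. The parameters $\nu,w_0,w_1$ supply all terms of degree at most two. The remaining terms are obtained as follows.

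- If $m\ge6$, then $j=3$. Take $a=b=0$.
- If $m=4$ or $5$, then $j=4$. Choose $f_1,f_2,f_3$ spanning $\mathbb R^{m-2}$, and take $a=s^2f_1+s^3f_2$ and $b=s^4f_3$. The coefficient of $s^3$ is $q_1f_1+q_0f_2+4s_0f_3$, which is arbitrary.
- If $m=3$, then $j=6$. Take $a=s^3$ and $b=s^6$. The parameters $q_0,q_1,s_0$ supply the terms of degrees $3,4,5$.

This completes the construction. □

Combining Theorems 3.4, 3.5 and 4.1, we obtain the following result.

**Corollary 4.2.** *Let $m\ge3$, and let $M$ carry a generic Hadamard metric in the sense of Theorem 4.1(i). For every piecewise smooth $X$ and every $V$ monotone on $X$, a solution $z$ with $V(z)\ne0$ is unique and satisfies the estimates in Table 1. On a nonempty Whitney open set of Hadamard metrics, none of the exponents can be improved, the rate being understood in the worst case over starting points in a bounded set.*

| Dimension | $j_m$ | Order of sharpness | Bound for $d(x,z)$, $x\in X$ near $z$ | Bound for $d(x_k,z)$ |
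|---|---|---|---|---|
| $m=3$ | $6$ | $16$ | $C\operatorname{res}(x)^{1/15}$ | $Ck^{-1/14}$ |
| $m=4,5$ | $4$ | $12$ | $C\operatorname{res}(x)^{1/11}$ | $Ck^{-1/10}$ |
| $m\ge6$ | $3$ | $10$ | $C\operatorname{res}(x)^{1/9}$ | $Ck^{-1/8}$ |

**Table 1.** Optimal exponents for generic Hadamard metrics.

Only the metric is required to be generic: one metric serves all these sets and fields. The constants depend on the problem. We finish with an explicit manifold of finite type.

**Example 4.3.** On $M=\mathbb R\times\mathbb R^2$, consider

$$g=ds^2+\|e^{sA}dx\|^2=ds^2+e^{2s}\big((dx_1+2\beta s\,dx_2)^2+dx_2^2\big),\qquad A=\begin{pmatrix}1&2\beta\\0&1\end{pmatrix}.$$

The maps $(s,x)\mapsto(s+s_0,e^{-s_0A}x+\xi)$ form a transitive group of isometries preserving $\partial_s$. In particular, $g$ is complete. For $\beta=0$, it is the hyperbolic metric. Hence $M$ is a negatively curved Hadamard manifold when $|\beta|$ is small. We show that $\tau(M)<\infty$ for small $\beta\ne0$.

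Use the orthonormal frame $e^{-sA}\partial_{x_i}$ on the level sets of $s$. In this frame, their shape operator is $S=(A+A^T)/2$. Covariant differentiation along $\partial_s$ is $\frac d{ds}-\Omega$, where $\Omega=(A-A^T)/2$. By the Riccati equation, the Jacobi operator of $\partial_s$ has the matrix

$$\Omega S-S\Omega-S^2=\begin{pmatrix}-1+\beta^2&-2\beta\\-2\beta&-1-3\beta^2\end{pmatrix}.$$

This constant matrix has distinct eigenvalues, whereas parallel normal fields have the rotating components $e^{s\Omega}w$. No parallel unit normal field is therefore an eigenvector along a whole vertical line. Since $g$ is analytic, all pairs $(\pm\partial_s,n)$ have finite type.

The set of pairs of infinite type is closed and invariant under isometries. By analyticity, it is also invariant under parallel transport of $(v,n)$ along $\gamma_v$. Along every unit speed geodesic,

$$\ddot s\ge(1-|\beta|)(1-\dot s^2),$$

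so $\dot s^2\to1$. If a pair of infinite type existed, we could transport it along its geodesic, move it back to the origin by isometries, and pass to a limit. This would give a pair $(\pm\partial_s,n)$ of infinite type, a contradiction.

Thus the decreasing compact sets $\{(v,n):\tau(v,n)\ge j\}$ at the origin have empty intersection, and one of them is empty. By homogeneity, $\tau(M)<\infty$. Theorems 3.4 and 3.7 therefore apply on $M$.

**Remark 3.** For $\beta=0$, the Killing field $V=\partial_{x_1}$ is monotone and nowhere zero. On the smooth convex set $X=\{x_1\ge0\}$, its solution set is the whole plane $\{x_1=0\}$. For every small $\beta\ne0$, no monotone problem on a piecewise smooth set with a nowhere vanishing field has more than one solution. Negative curvature alone thus does not give the conclusions of Theorem 3.4.
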